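\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Bounded Regret for\\ Finitely Parameterized Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit multi-armed bandits whose reward distributions are determined by an unknown element of a known finite set. Panaganti and Kalathil showed that their FP-UCB algorithm has bounded regret under a structural condition on this set, and logarithmic regret with an explicit coefficient otherwise. We give a short, self-contained proof of their theorem, with the same algorithm, hypotheses and coefficient. Both cases follow from one sample-path inequality, which compares the last selection of a suboptimal arm with the last rejection of the true parameter. The argument also gives an additive constant in closed form.
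\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, an agent repeatedly chooses one of several arms and observes only the reward of that arm. Its regret is the reward it forgoes by not knowing the best arm in advance. For unrelated arms, Lai and Robbins \cite{LR} showed that a uniformly good policy must incur logarithmic regret, and the UCB algorithm of Auer et al.\ \cite{ACF} attains this order in finite time. When all arms depend on a common parameter, however, samples from the best arm may suffice to rule out the others. The regret can then remain bounded.

Panaganti and Kalathil \cite{PK} proposed the FP-UCB algorithm for a finite parameter set. It works in episodes, and in each episode it plays every arm that is optimal for some parameter consistent with the data. Their main theorem bounds its regret by a constant when samples from the best arm suffice, and by a constant plus an explicit multiple of $\log T$ otherwise.

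{\bf Our contribution:} We give a simpler proof of this theorem. Let $S$ be the last episode in which the true parameter is rejected. Hoeffding's inequality shows that $S$ has finite mean. At any episode $k>2S$, the best arm has been played more than $k/2$ times. A single triangle inequality, applied at the last selection of a suboptimal arm, then bounds the total number of selections of that arm.

The proof in \cite{PK}, the only earlier one we know, estimates selection probabilities episode by episode and treats two classes of arms separately. Its main work is a lower tail bound on the number of plays of the best arm. This takes an auxiliary counting process, a further union bound over a moving window of episodes, and a series of the form $\sum_k k\,(k-\lceil c\log k\rceil)^{-5}$, which is estimated in an appendix. Our proof needs none of these steps and treats all suboptimal arms together. It also accounts for the possibility that several parameters share an optimal arm, which affects the additive constants in \cite{PK} (see Section \ref{sec:example}).

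{\bf Related work:} The finite parameter model and its structural condition go back to Agrawal et al.\ \cite{ATA}. Algorithms based on confidence sets of parameters were analyzed by Azar et al.\ \cite{ALB} and by Lattimore and Munos \cite{LM}. The reason for bounded regret, namely that the best arm collects samples at a linear rate and thereby excludes its competitors, is explicit in \cite{LM} and \cite{PK}. In \cite{LM}, the linear rate is derived from a logarithmic regret analysis, followed by tail bounds on the counts of all suboptimal arms. Bounded regret results for other algorithms appear in \cite{GCMJY,TLR}, where the algorithm of \cite{TLR} also cycles through the plausibly optimal arms.

Our tools are standard. The confidence estimate in Proposition \ref{prop:S} is the usual UCB union bound \cite{ACF}, used in the same form in \cite{PK}, and the triangle inequality \eqref{eq:triangle} is used in \cite{LM,PK}. Moments of last boundary crossing times are a classical subject \cite{CL}, and sample-path regret bounds with almost surely finite random constants appear, for other policies, in \cite{CK}. What we add is the observation that one integrable last crossing time controls the whole analysis of FP-UCB.

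\section{Problem Formulation}

There are $L$ arms and a known finite set $\Theta$ of parameters. Under $\theta\in\Theta$, arm $i$ has a reward distribution supported in $[0,1]$ with known mean $\mu_i(\theta)$. The true parameter $\theta^o\in\Theta$ is unknown, and we write $\mu_i^o=\mu_i(\theta^o)$. The $\tau$th selection of arm $i$ yields $X_i(\tau)$. The sequence $X_i(1),X_i(2),\dots$ is i.i.d.\ with mean $\mu_i^o$, and different arms are independent. We keep the following assumption from \cite{PK}.

\begin{assumption}[No ties for the best arm]\label{as:unique}
Each $\theta\in\Theta$ has exactly one arm $a^*(\theta)$ that maximizes $\mu_i(\theta)$.
\end{assumption}

Label the arms so that $a^*(\theta^o)=1$, and put $\Delta_i=\mu_1^o-\mu_i^o$. Let $a(t)$ be the arm selected at time $t$, and let $n_i(t)$ count the selections of arm $i$ in the first $t$ steps. The regret at horizon $T$ is
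\begin{equation}\label{eq:regret}
R(T):=\sum_{t=1}^T\bigl(\mu_1^o-\mu_{a(t)}^o\bigr)=\sum_{i\neq1}\Delta_i\,n_i(T).
\end{equation}
All logarithms are natural.

\section{The FP-UCB Algorithm and Its Regret Bound}

Let $A:=\{a^*(\theta):\theta\in\Theta\}$, and let $\hat\mu_i(t)$ be the average of $X_i(1),\dots,X_i(n_i(t))$. Algorithm \ref{alg} is the FP-UCB algorithm of \cite{PK}, with its confidence set given the name $\Theta_k$. Its decisions do not depend on the horizon, so we let it run forever and count the regret of the first $T$ steps.

\begin{algorithm}[ht]
\caption{FP-UCB \cite{PK}}\label{alg}
\begin{algorithmic}[1]
\STATE Play every arm of $A$ once.
\FOR{episodes $k=1,2,\dots$}
\STATE Let $t_k$ be the number of steps taken so far, and form
\[
\Theta_k=\left\{\theta\in\Theta:\ |\hat\mu_j(t_k)-\mu_j(\theta)|\le\sqrt{\frac{3\log k}{n_j(t_k)}}\ \text{ for all } j\in A\right\}.
\]
\STATE If $\Theta_k\neq\varnothing$, play every arm of $\{a^*(\theta):\theta\in\Theta_k\}$ once. Otherwise, play every arm of $A$ once.
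\ENDFOR
\end{algorithmic}
\end{algorithm}

The confusion set consists of the parameters that agree with $\theta^o$ on the mean of arm $1$ but prefer another arm. This set and its optimal arms are denoted by
\[
B(\theta^o):=\{\theta\in\Theta: a^*(\theta)\neq1,\ \mu_1(\theta)=\mu_1^o\},
\qquad
C(\theta^o):=\{a^*(\theta):\theta\in B(\theta^o)\}.
\]
For $i\in A\setminus\{1\}$, define
\[
\beta_i:=\min_{\theta\in B(\theta^o):\,a^*(\theta)=i}|\mu_i(\theta)-\mu_i^o|,
\qquad
\alpha_i:=\min_{\theta\notin B(\theta^o):\,a^*(\theta)=i}|\mu_1(\theta)-\mu_1^o|,
\qquad
c_i:=\frac{24}{\alpha_i^2}.
\]
If the first minimum is over the empty set, that is, if $i\notin C(\theta^o)$, we set $\beta_i=\infty$. If the second is over the empty set, we set $\alpha_i=1$. Since $\Theta$ is finite, the definition of $B(\theta^o)$ gives $0<\alpha_i\le1$. Also $\beta_i>\Delta_i>0$, because every $\theta\in B(\theta^o)$ with $a^*(\theta)=i$ satisfies $\mu_i(\theta)>\mu_1(\theta)=\mu_1^o>\mu_i^o$.

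\begin{theorem}\label{thm:main}
For every $T\ge1$, the FP-UCB algorithm satisfies
\[
\E[R(T)]\le D+12\log(T)\sum_{i\in C(\theta^o)}\frac{\Delta_i}{\beta_i^2},
\qquad\text{where}\quad
D:=\sum_{i\in A\setminus\{1\}}\Delta_i\bigl(1+4|A|+2c_i\log c_i\bigr).
\]
In particular, $\E[R(T)]\le D$ when $B(\theta^o)$ is empty.
\end{theorem}

\begin{remark}[Comparison with the original statement]
The constant $D$ depends only on $|A|$ and the mean rewards. Hence Theorem \ref{thm:main} gives both cases of \cite[Theorem 1]{PK}, with $D_1=D_2=D$. When arm $i$ is optimal for a single parameter, and that parameter lies outside $B(\theta^o)$, the explicit bound on $\E[n_i(T)]$ in \cite[Lemma 2]{PK} has order $|A|\alpha_i^{-8}$. The bound obtained here has order $|A|+\alpha_i^{-2}\log(2/\alpha_i)$.
\end{remark}

\section{Analysis of the FP-UCB Algorithm}

The only outside result we use is Hoeffding's inequality \cite{H}: if $\bar X$ is the average of $m$ i.i.d.\ random variables in $[0,1]$ with mean $\mu$, then $\Pp(|\bar X-\mu|>r)\le2e^{-2mr^2}$ for all $r\ge0$.

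No arm is played twice in an episode, so $1\le n_j(t_k)\le k$ for all $j\in A$. Define
\[
S:=\sup\{k\ge1:\theta^o\notin\Theta_k\},
\]
with $S=0$ if the true parameter is never rejected. We bound the mean of $S$, and then bound the selection counts deterministically in terms of $S$.

\begin{proposition}\label{prop:S}
$\E[S]\le2|A|$.
\end{proposition}

\begin{proof}
If $\theta^o\notin\Theta_k$, then for some $j\in A$ and $1\le m\le k$, the average of $X_j(1),\dots,X_j(m)$ differs from $\mu_j^o$ by more than $\sqrt{3\log(k)/m}$. By Hoeffding's inequality, each of these $|A|k$ events has probability at most $2k^{-6}$. Since $S\le\sum_{k\ge1}k\,\mathbf 1\{\theta^o\notin\Theta_k\}$, we get
\[
\E[S]\le1+2|A|\sum_{k\ge2}k^{-4}\le1+\tfrac23|A|\le2|A|.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:path}
On every sample path, for all $i\in A\setminus\{1\}$ and $T\ge1$,
\[
n_i(T)\le1+\max\left\{2S,\ \ 2c_i\log c_i,\ \ \frac{12\log T}{\beta_i^2}\right\}.
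\]
\end{proposition}

\begin{proof}
We may assume $n_i(T)\ge2$. Let $k$ be the episode containing the last selection of arm $i$ up to time $T$. Then $k\le T$ and $n_i(T)=1+n_i(t_k)\le1+k$. This proves the claim if $k\le2S$, so suppose $k>2S$.

The true parameter is in the confidence set of every episode after $S$. Thus arm $1$ was played at initialization and in each of the episodes $S+1,\dots,k-1$, which gives $n_1(t_k)\ge k-S>k/2$. Moreover $\theta^o\in\Theta_k$, so $\Theta_k$ is non-empty and $i=a^*(\theta)$ for some $\theta\in\Theta_k$. As both $\theta$ and $\theta^o$ lie in $\Theta_k$, the triangle inequality gives
\begin{equation}\label{eq:triangle}
|\mu_j(\theta)-\mu_j^o|\le2\sqrt{\frac{3\log k}{n_j(t_k)}}\qquad\text{for all } j\in A.
\end{equation}

If $\theta\in B(\theta^o)$, take $j=i$. The left side is at least $\beta_i$, so $n_i(t_k)\le12\log(T)/\beta_i^2$.

If $\theta\notin B(\theta^o)$, take $j=1$. The left side is at least $\alpha_i$ and $n_1(t_k)>k/2$, so $k\le c_i\log k$. Since $\log k\le\sqrt k$, this forces $k\le c_i^2$, and hence $n_i(t_k)\le k\le c_i\log k\le2c_i\log c_i$.
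\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Bound the maximum in Proposition \ref{prop:path} by the sum of its three non-negative entries, and take expectations using Proposition \ref{prop:S}:
\[
\E[n_i(T)]\le1+4|A|+2c_i\log c_i+\frac{12\log T}{\beta_i^2},\qquad i\in A\setminus\{1\}.
\]
The last term vanishes for $i\notin C(\theta^o)$, and arms outside $A$ are never played. Substituting in \eqref{eq:regret} gives the theorem.
\end{proof}

\section{An Example}\label{sec:example}

This section is not needed for the proof. It shows why the additive constant must involve the \emph{smallest} separation $\alpha_i$.

Take two arms with deterministic rewards. For an integer $N\ge8$, put $\varepsilon=1/\sqrt{2N}$, and let $\Theta=\{\theta^o,\theta^1,\theta^2\}$ have the mean vectors
\[
\mu(\theta^o)=\bigl[\tfrac12,\ \tfrac12-\varepsilon\bigr],\qquad
\mu(\theta^1)=\bigl[\tfrac12-2\varepsilon,\ \tfrac12-\varepsilon\bigr],\qquad
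\mu(\theta^2)=[0,\ 1].
\]
Here $B(\theta^o)$ is empty and $\alpha_2=2\varepsilon$. For $2\le k\le N$ we have $3\log(k)/n_1(t_k)\ge2/N=(2\varepsilon)^2$. Therefore $\theta^1\in\Theta_k$, and arm $2$ is played in episode $k$. Episode $N$ ends by time $2N+2$, so
\begin{equation}\label{eq:example}
n_2(2N+2)\ge N=2/\alpha_2^2.
\end{equation}
The dependence on $\alpha_i$ in Theorem \ref{thm:main} is thus sharp for FP-UCB, up to a logarithmic factor.

The proofs of Propositions 1 and 2 in \cite{PK} fix in advance one parameter with $a^*(\theta)=i$, although any such parameter can cause arm $i$ to be played. The first proof ends with a constant that is minimized over this choice. In our example, choosing $\theta^2$ would bound $n_2(T)$ independently of $N$, contrary to \eqref{eq:example}. Similarly, if we change $\mu(\theta^2)$ to $[\frac12,1]$, then $C(\theta^o)=\{2\}$ and $\beta_2>\frac12$, while \eqref{eq:example} still holds. The second proposition would give $n_2(T)\le10+48\log T$, which fails at $T=2N+2$ for large $N$. Only the additive constants are affected, and the statement of \cite[Theorem 1]{PK} is correct. The issue does not arise in Proposition \ref{prop:path}, where $\theta$ is chosen after the sample path is fixed.

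\section{Conclusion and Future Work}

We derived both regret bounds for FP-UCB from one moment estimate and one sample-path inequality. The law of the rewards enters only through the bound on $\E[S]$. An extension to Markovian or heavy-tailed rewards would therefore mainly require confidence sets whose last failure has finite mean. Another question is whether as short an argument exists for optimistic algorithms such as that of \cite{LM}, which need not play the best arm even when the true parameter is in the confidence set.

\end{document}
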